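# Sharp rates of convergence for estimating migration from DNA sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately migration rates can be estimated from the DNA sequences of many individuals. The setting is the structured coalescent with a fixed number of demes, constant rates and a strongly connected migration graph, with or without an ancestral merger. The data are $n$ phased and polarized sequences from every deme at each of $L$ independent loci of fixed length. Mutation follows the infinite-sites model with known rate, and recombination within loci is allowed. We prove that the Fisher information in the exact likelihood of one locus about the logarithm of a migration rate is $(\theta+o(1))\log\log n$, where $\theta$ is the scaled mutation rate of the deme supplying the migrants. The joint site frequency spectrum retains all of this information to first order. An estimator obtained from a linear system attains the minimax mean squared error $(1+o(1))/(L\theta\log\log n)$ as $n\to\infty$, without knowledge of the population sizes or the recombination rate. This last result holds for arbitrary $L$ in the island model, and for $L$ at most a power of $\log n$ in the isolation-with-migration model.

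## 1 Introduction

Rates of gene flow are routinely estimated from genetic data. Some methods integrate over genealogies to compute the likelihood of the sequences (Beerli and Felsenstein, 2001; Hey and Nielsen, 2007). Others first reduce the data to shared polymorphisms or to the joint site frequency spectrum (Wakeley and Hey, 1997; Gutenkunst et al., 2009). Since the likelihood has no closed form, it is hard to say what any method could gain from a larger sample, or what is lost in such a reduction.

For one population of constant size, these questions have classical answers. The information about the scaled mutation rate grows like $\log n$, and simple counts capture it to first order (Ewens, 1972; Watterson, 1975; Fu and Li, 1993). This underlies the usual advice to prefer more loci over more individuals (Felsenstein, 2006). Limits on estimating a changing population size were obtained by Terhorst and Song (2015), Kim et al. (2015), and Johndrow and Palacios (2019).

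The closest work on migration is that of Legried and Terhorst (2022). For two demes, they bounded the error of moment estimators based on pairs of genes, and proved lower bounds for tests based on coalescent times. They left open the study of the likelihood of genetic data under migration. That likelihood is often approximated by conditional sampling distributions (Stephens and Donnelly, 2000; De Iorio and Griffiths, 2004; Steinrücken, Paul, and Song, 2013). Its large-sample form is known for one population and finitely many alleles with positive limiting frequencies (Favero and Hult, 2022). As we will see, the information about migration comes from variants outside that regime.

Here we find the leading term of the Fisher information in the exact likelihood. Suppose that rates are constant, that the migration graph is strongly connected, and that $n$ sequences are taken from every deme at an infinite-sites locus of fixed length. Let $m_{ij}>0$ be the rate at which deme $i$ receives genes from deme $j$, and let $\theta_j$ be the scaled mutation rate of deme $j$. Our main result, Theorem 10, states that the information matrix for the parameters $\log m_{ij}$ is

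$$\mathbf I_n=\log\log n\cdot\operatorname{diag}(\theta_j)+O\big((\log\log\log n)^6\big).$$

The leading term involves neither the migration rates nor the recombination rate. We also construct an estimator that attains this bound. In particular, a single locus suffices to estimate every migration rate consistently, but the convergence is extremely slow.

The explanation is as follows. The ancestry of the sample contains on the order of $\log n$ migration events. Nearly all of them import a haplotype that is already present in the receiving deme, and leave almost no trace. The informative events are first arrivals. Among $\log n$ immigrants from deme $j$ there are only about $\theta_j\log\log n$ distinct haplotypes. The same count occurs in the hierarchical Dirichlet process (Teh and Jordan, 2010). The work lies in showing that it governs the exact likelihood when genes flow in both directions and recombine.

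Sections 2 and 3 give the notation and the model. Section 4 approximates the law of a large sample by an urn scheme. Section 5 constructs and analyzes the estimator. Section 6 computes the information and derives matching lower bounds, and Section 7 discusses the results. Two proofs are deferred to the Appendix.

## 2 Notation

The number of loci is $L$, and the number of genes sampled per deme is $n$. Limits are taken as $n\to\infty$, and

$$\ell=\log n,\qquad \lambda=\log\ell,\qquad \omega=\log\lambda .$$

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $|\beta|$ for the mass of a measure $\beta$, $\mathbf e_i$ for a standard basis vector, and $d_{TV}$ for total variation distance. The constant $C$ may change from line to line.

A quantity is *negligible* if it is $O(\ell^{-A})$ for every $A$. A random variable is negligible if each of its $L^p$ norms is. Taylor's theorem gives the following fact, with all bounds uniform on an interval of unit length:

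$$g\text{ negligible and }g''=O(\ell^{C})\quad\Longrightarrow\quad g'\text{ negligible}. \tag{1}$$

## 3 The model

We use the structured coalescent (Notohara, 1990) with recombination (Griffiths and Marjoram, 1997). There are $d\ge2$ demes, joined by a strongly connected directed graph $\mathcal E$ without loops. Going back in time, each pair of lineages in deme $i$ coalesces at rate $c_i>0$. Each lineage in deme $i$ also

- moves to deme $j$ at rate $m_{ij}$, which is positive exactly when $ij\in\mathcal E$;
- mutates at rate $\mu>0$, at a uniform position in $[0,1]$;
- recombines at rate $r\ge0$, splitting into two lineages in deme $i$ that supply the material on either side of a uniform breakpoint.

At time $\tau\in(0,\infty]$, all lineages enter one ancestral deme with coalescence rate $c_0>0$, where mutation and recombination continue. The case $\tau=\infty$ is the *island model*, and $\tau<\infty$ is the *isolation-with-migration* (IwM) model. The ancestral graph is stopped when one lineage remains.

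The rate $\mu$ is known and fixes the unit of time. Put

$$\theta_i=\frac{2\mu}{c_i},\qquad \rho_i=\frac{2r}{c_i},\qquad M_{ij}=\frac{2m_{ij}}{c_i},\qquad \alpha_i=\theta_i+\rho_i+\sum_jM_{ij}.$$

All constants and limits are uniform over compact sets of parameters. Such sets may include $r=0$ and $\tau=\infty$.

A *haplotype* is a finite subset of $[0,1]$, namely the sites at which a gene carries the derived allele. Give the last lineage the empty haplotype and propagate haplotypes to the present. Let $Y_{i,t}$ be the haplotype of gene $t$ in deme $i$. The data $D_n$ from one locus are the haplotypes $(Y_{i,t})_{i\le d,\,t\le n}$, with the sites carried by every gene deleted. Their law is $P_n$. All constructions below commute with adding a common set of sites to every haplotype, so we leave this deletion implicit.

We use two standard properties of the graph. Genes within a deme are exchangeable. The ancestry of any subset of lineages is again a graph of the same kind, even if lineages are introduced at different times.

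**Lemma 1.** *For a sample of $N\ge2$ genes and any $p<\infty$, the following have $L^p$ norm at most $C_p\log N$: the total length of the graph; the number of migration, mutation and recombination events; the number of segregating sites; and the number of distinct haplotypes.*

The proof is in the Appendix. For $e\in\mathcal E$, let $\partial_e$ denote differentiation in $\log m_e$ with all other rates fixed. Let $S_e$ be the corresponding score of $D_n$, and let $\mathbf I_n=(\mathbb E S_eS_{e'})_{e,e'\in\mathcal E}$.

**Lemma 2.** *We have $\mathbb ES_e^2\le C\ell$ and $\|S_e\|_4\le C\ell$. If a statistic $f$ has locally bounded second moment, then*
$$\partial_e\mathbb Ef=\mathbb E[fS_e],\qquad |\partial_e^2\,\mathbb Ef|\le C\ell^2\|f\|_2 .$$

*Proof.* For $e=ij$, let $G_e$ count the migrations along $e$, and let $\Lambda_i$ be the length of the graph in deme $i$. The likelihood of the whole graph depends on $m_e$ through the factor $m_e^{G_e}\exp(-m_e\Lambda_i)$. Hence $S_e=\mathbb E[G_e-m_e\Lambda_i\mid D_n]$. The compensated count $G_e-m_e\Lambda_i$ has variance $\mathbb EG_e$. The claims follow by differentiating this factor and applying Lemma 1, which also justifies differentiation under the integral. ∎

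## 4 An urn approximation

A *Pólya sequence* with finite base measure $\beta$ is one in which $Y_{t+1}$, given the earlier terms, has law $(\beta+\sum_{v\le t}\delta_{Y_v})/(|\beta|+t)$ (Blackwell and MacQueen, 1973). Such sequences describe samples exactly under infinite-alleles mutation (Hoppe, 1984). They also describe an island fed by a fixed pool of migrants (see Rannala and Hartigan, 1996). We show that they describe our model approximately, once an initial sample has been drawn.

For a distribution $X$ on haplotypes, let $X^{\rm mut}$ be the law of a draw from $X$ with one uniform site added. Let $X^{\rm rec}$ be the law of two independent draws spliced at a uniform breakpoint. For $\mathbf X=(X_1,\dots,X_d)$, define the measure

$$\nu_i(\mathbf X)=\theta_iX_i^{\rm mut}+\rho_iX_i^{\rm rec}+\sum_jM_{ij}X_j ,$$

which has mass $\alpha_i$.

**Definition 3.** For $k\le n$, the law $Q_{k,n}$ is defined as follows. Draw the first $k$ genes of every deme from $P_k$, and let $\hat{\mathbf X}=(\hat X_1,\dots,\hat X_d)$ be their empirical distributions. Then, independently in each deme $i$, draw the remaining $n-k$ genes as a Pólya sequence with base $\nu_i(\hat{\mathbf X})+k\hat X_i$.

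Thus, for $t\ge k$, gene $t+1$ of deme $i$ is a *mutant*, a *recombinant*, or an *immigrant from deme $j$* with respective probabilities

$$\frac{\theta_i}{t+\alpha_i},\qquad\frac{\rho_i}{t+\alpha_i},\qquad\frac{M_{ij}}{t+\alpha_i}.$$

Otherwise it copies an earlier gene of its own deme. These choices are independent. Mutants, recombinants and immigrants are built from the first $k$ genes only.

**Lemma 4.** *Let $\gamma$ be a measure supported on finitely many atoms of $\beta$. Observe $N$ terms of a Pólya sequence with base $\beta+s\gamma$, and let $N_a$ count the terms equal to $a$. The Fisher information about $s$ at $s=0$ is at most*
$$\sum_a\gamma(a)^2\,\mathbb E\sum_{0\le v<N_a}\frac1{(\beta(a)+v)^2}.$$

*Proof.* Up to a term free of $s$, the log-likelihood is
$$\sum_{a:\gamma(a)>0}\ \sum_{v<N_a}\log\big(\beta(a)+s\gamma(a)+v\big)-\sum_{v<N}\log\big(|\beta|+s|\gamma|+v\big).$$
Take the expectation of minus the second derivative. The contribution of the last sum is negative and may be dropped. ∎

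**Theorem 5.** *For all $2\le k\le n$,*
$$d_{TV}(P_n,Q_{k,n})\le Ck^{-1/13}\log n .$$

The proof is in the Appendix. For the rest of the main text we fix

$$k=k(n)=\lceil e^{\lambda^2}\rceil,\qquad q=\lceil \ell/\lambda^{20}\rceil,\qquad Q=Q_{k,n}.$$

Then $d_{TV}(P_n,Q)$ is negligible. Let $\Sigma_n$ be the number of sites in $D_n$. Under both laws, $\|\Sigma_n\|_p=O(\ell)$ and $\|\Sigma_k\|_p=O(\lambda^2)$. By the Cauchy–Schwarz inequality,

$$\mathbb E_{P_n}f-\mathbb E_Qf\ \text{ is negligible whenever $|f|$ is bounded by a polynomial in $\ell$ and $\Sigma_n$.} \tag{2}$$

A second application of Theorem 5 describes the initial sample.

**Lemma 6.** *There is a set $B$ of sites, determined by $D_k$, with the following properties under $P_k$.*

*(a) Each haplotype in $D_k$ has at most one site outside $B$, and each site of $D_k$ outside $B$ occurs in only one deme. Moreover, $\||B|\|_p=O(\omega^2)$ for every $p$.*

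*(b) Let $Z_j$ count the sites outside $B$ that occur among the first $q$ genes of deme $j$. Then $\mathbb EZ_j=\theta_j\lambda+O(\omega^2)$ and $\|Z_j-\theta_j\lambda\|_4=O(\sqrt\lambda)$.*

*(c) For $ij\in\mathcal E$, $\ \mathbb E\sum_a\min\{1,\,M_{ij}\ell\,\hat X_j(a)\}\le\theta_j\lambda+O(\omega^6)$.*

*Proof.* Put $k'=k(k)$ and $q'=\lceil\ell\lambda\rceil$. Then $\log k'=O(\omega^2)$, and $k'<q<q'<k$ for large $n$. Apply (2) with $k$ in place of $n$. It shows that expectations of statistics bounded by polynomials in $\lambda$ and $\Sigma_k$ change by $O(\lambda^{-A})$, for every $A$, when $P_k$ is replaced by $Q_{k',k}$. The same holds for the number of distinct haplotypes, whose $L^p$ norms are $O(\lambda^2)$ under both laws.

Let $B_0$ be the set of sites segregating in $D_{k'}$. Under $Q_{k',k}$, every other site is created by one mutant and passed only to copies of that mutant. So the first sentence of (a) holds almost surely for $B_0$ under that law. Define $B=B_0$ when that sentence holds for $B_0$, and otherwise let $B$ contain all sites of $D_k$. Lemma 1 gives (a).

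Under $Q_{k',k}$, the variable $Z_j$ is a sum of independent Bernoulli variables with means $\theta_j/(t+\alpha_j)$, for $k'\le t<q$. Since $\log(q/k')=\lambda+O(\omega^2)$, this gives (b).

For (c), let $H$ be the number of distinct haplotypes among the first $q'$ genes of deme $j$. Let $H_0$ be the number in $D_{k'}$. Under $Q_{k',k}$, a haplotype that does not come from a mutant is a splice of two haplotypes of $D_{k'}$, possibly equal. There are at most $H_0^2(|B_0|+1)$ such splices. Counting the mutants as before gives $\mathbb EH\le\theta_j\lambda+O(\omega^6)$, and this bound transfers to $P_k$.

Finally, work under $P_k$ and condition on $\hat X_j$. By exchangeability, a haplotype of frequency $x$ occurs among the first $q'$ genes with probability at least $1-e^{-q'x}$. By concavity,
$$1-e^{-q'x}\ge\big(1-e^{-\lambda/M_{ij}}\big)\min\{1,M_{ij}\ell x\}.$$
Summing over haplotypes proves (c). ∎

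## 5 Upper bounds

Our estimator reads the genes of deme $i$ one at a time and records when variants from deme $j$ first appear. Under $Q$, a variant with frequency $x$ in deme $j$, and absent elsewhere, first appears at step $t$ with hazard close to $M_{ij}x/t$. This suggests dividing occurrences by exposure, as in the survival analysis approach of Kim et al. (2015).

When $L$ is arbitrarily large, even a very small bias matters. We remove the bias with an exact identity. It is a form of the standard recursion for expected tree length, and extends the pairwise moment equations of Legried and Terhorst (2022).

For a nonempty sample with $n_i$ genes from deme $i$, let $g_h(\mathbf n)$ be the expected number of sites that are carried by one further gene from deme $h$ and absent from the sample. Put

$$\Delta_i(\mathbf n)=\mu-\frac{c_in_i}2\,g_i(\mathbf n)+\sum_hm_{ih}\,[g_h(\mathbf n)-g_i(\mathbf n)]. \tag{3}$$

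We now define the statistics. Let $\mathcal S_{i,t}=Y_{i,1}\cup\dots\cup Y_{i,t}$. Let $x_h(u)$ be the frequency of site $u$ among genes $q+1,\dots,k$ of deme $h$. The sets of sites at risk are

$$F^{ij}_t=\mathcal S_{j,q}\setminus\mathcal S_{i,t}\quad(ij\in\mathcal E),\qquad F^{ii}_t=[0,1]\setminus\mathcal S_{i,t}.$$

Throughout this section, sums over $t$ run over $k\le t\le n-2$. For $ij\in\mathcal E$ or $j=i$, and for $ih\in\mathcal E$, define

$$b^{ij}_t=|Y_{i,t+1}\cap F_t^{ij}|,\qquad N_{ij}=\sum_tb_t^{ij},\qquad T_{ij,h}=\sum_t\frac1t\Big(\sum_{u\in F_t^{ij}}x_h(u)-b_t^{ij}\Big).$$

Let $\hat\Delta^{ij}_t$ be the expression (3) for $\Delta_j((t+1)\mathbf e_i+(q-1)\mathbf e_j)$, with each $g_h$ replaced by its unbiased estimate $|Y_{h,n}\setminus(\mathcal S_{i,t+1}\cup\mathcal S_{j,q-1})|$. The estimating functions are

$$U_{ii}=N_{ii}-\sum_hM_{ih}T_{ii,h}-\sum_t\frac{\theta_i}{t+1}, \tag{4}$$

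$$U_{ij}=N_{ij}-\sum_hM_{ih}T_{ij,h}+\frac{2q}{c_i}\sum_t\frac{\hat\Delta_t^{ij}}{t(t+1)},\qquad ij\in\mathcal E. \tag{5}$$

The last term of (5) and its derivatives in the rates are at most $C(1+\Sigma_n)q^2/k$, so they are negligible.

**Proposition 7.** *If $\tau=\infty$, then (4) and (5) have mean exactly zero, for every recombination rate.*

*Proof.* The genealogy at each position is a structured coalescent. Let $A(s)$ be its number of lineages at time $s$, and set $\sigma(\mathbf n)=\mu\,\mathbb E_{\mathbf n}\int_0^\infty(A(s)-1)\,ds$. Counting mutations on branches ancestral only to the additional gene gives $g_h(\mathbf n)=\sigma(\mathbf n+\mathbf e_h)-\sigma(\mathbf n)$.

For a sample of at least two genes, conditioning on the first event gives
$$\sum_ic_i\binom{n_i}2[\sigma(\mathbf n-\mathbf e_i)-\sigma(\mathbf n)]+\sum_{i,h}n_im_{ih}[\sigma(\mathbf n-\mathbf e_i+\mathbf e_h)-\sigma(\mathbf n)]=-\mu\Big(\sum_in_i-1\Big).$$
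Equivalently, $\sum_in_i\Delta_i(\mathbf n-\mathbf e_i)=\mu$. Taking $\mathbf n=(t+1)\mathbf e_i$, and then $\mathbf n=(t+1)\mathbf e_i+q\mathbf e_j$, we obtain
$$\Delta_i(t\mathbf e_i)=\frac\mu{t+1},\qquad \Delta_i(t\mathbf e_i)-\Delta_i(t\mathbf e_i+q\mathbf e_j)=\frac q{t+1}\Delta_j\big((t+1)\mathbf e_i+(q-1)\mathbf e_j\big).$$

A further gene from deme $h$ carries on average $g_h(t\mathbf e_i)$ sites of $F_t^{ii}$, and $g_h(t\mathbf e_i)-g_h(t\mathbf e_i+q\mathbf e_j)$ sites of $F_t^{ij}$. After multiplication by $-2/(c_it)$, the two identities therefore say that the $t$-th summands of (4) and (5) have mean zero. ∎

The functions $c_iU_{ii}$ and $c_iU_{ij}$ are affine in $(c_1,\dots,c_d,\mathbf m)$. They do not involve $r$, $\tau$ or $c_0$. Average them over the $L$ loci, set the averages to zero, and let $(\hat{\mathbf c},\hat{\mathbf m})$ solve this square linear system. If the system is singular, use any fixed value. Finally, truncate each $\hat m_{ij}$ to a fixed compact subinterval of $(0,\infty)$ whose interior contains the migration rates under consideration.

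**Theorem 8.** *Let $L=L_n\ge1$. In the island model, $L_n$ may be any sequence. In the IwM model, assume $L_n\le(\log n)^A$ for some fixed $A$. Then the variables*
$$\sqrt{L\,\theta_j\log\log n}\ \log(\hat m_{ij}/m_{ij}),\qquad ij\in\mathcal E,$$
*converge jointly in law to independent standard normals, and their second moments tend to one. Also, $\hat c_i/c_i-1=O_P\big((L\log n)^{-1/2}\big)$.*

### 5.1 Error analysis

We first study a single locus.

**Proposition 9.** *For every $\tau\in(0,\infty]$ and all $e=ij$ and $e'$ in $\mathcal E$, the following hold under $P_n$.*

*(a) $\mathbb EU_{ij}$ and $\mathbb EU_{ii}$ are negligible, $\|U_{ij}\|_4=O(\sqrt\lambda)$, and $\|U_{ii}\|_4=O(\sqrt\ell)$.*

*(b) $\mathbb EU_eU_{e'}=\theta_j\lambda\mathbf 1\{e=e'\}+O(\omega^4)$, and the vector $(U_{ij}/\sqrt{\theta_j\lambda})_{ij\in\mathcal E}$ is asymptotically standard normal.*

*(c) Both $N_{ij}$ and $M_{ij}T_{ij,j}$ have mean $\theta_j\lambda+O(\omega^2)$, and are within $O(\sqrt\lambda)$ of $\theta_j\lambda$ in $L^4$. For $h\ne j$, $\|T_{ij,h}\|_4=O(\omega^2)$.*

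*(d) $\|N_{ii}-\theta_i\ell\|_4=O(\sqrt\ell)$ and $\|T_{ii,h}\|_4=O(\lambda^2)$.*

*Proof.* By Theorem 5 and (2), we may work under $Q$. We use two inequalities from Burkholder (1973). The $L^4$ norm of a martingale is at most a constant times that of the square root of its quadratic variation. The $L^4$ norm of the compensator of an increasing process is at most a constant times that of the process.

*Reduction to martingales.* Let $\mathcal F_t$ be generated by the first $t$ genes of every deme. Let $\hat x_h(u)$ be the frequency of $u$ among the first $k$ genes of deme $h$.

Copies and recombinants carry no site at risk. A mutant carries exactly one site of $F_t^{ii}$, and almost surely none of $F_t^{ij}$ for $j\ne i$. Hence, for $ij\in\mathcal E$ or $j=i$,
$$p_t^{ij}:=\mathbb E[b_t^{ij}\mid\mathcal F_t]=\frac1{t+\alpha_i}\Big(\theta_i\mathbf 1\{i=j\}+\sum_hM_{ih}\sum_{u\in F_t^{ij}}\hat x_h(u)\Big).$$
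Define
$$W_{ij}=\sum_t(b_t^{ij}-p_t^{ij}),\qquad V_{ij,h}=\sum_t\frac{M_{ih}}{t+\alpha_i}\sum_{u\in F^{ij}_t}\hat x_h(u).$$
Then $W_{ij}$ is the final value of a martingale. The variable $V_{ij,h}$ is the compensator of the part of $N_{ij}$ contributed by immigrants from deme $h$.

We have $|x_h-\hat x_h|\le q/k$, $\sum_tb^{ij}_t/t\le\Sigma_n/k$ and $\sum_tt^{-2}\le2/k$. It follows that $U_{ij}-W_{ij}$ and $M_{ih}T_{ij,h}-V_{ij,h}$ are negligible. So it suffices to prove the claims for $W$ and $V$. In particular, the means in (a) are negligible.

*First appearances.* Let $ij\in\mathcal E$. By Lemma 6(a), $F_k^{ij}$ consists of the $Z_j$ sites of Lemma 6(b) and at most $|B|$ others. Let $R$ count the sites of $F_k^{ij}$ that have not appeared in deme $i$ by gene $n-1$.

For large $n$, a site with $\hat x_j(u)=x$ fails to appear with conditional probability at most $e^{-M_{ij}x\ell/2}$. Given $\hat{\mathbf X}$, it belongs to $\mathcal S_{j,q}$ with probability at most $qx$. Therefore
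$$\mathbb ER\le\mathbb E\Sigma_k\cdot\sup_x qxe^{-M_{ij}x\ell/2}=O(\lambda^2q/\ell)=O(\lambda^{-18}).$$
Since $R\le\Sigma_k$, we get $\mathbb ER^4\le\|\Sigma_k\|_8^4\,\mathbb P(R\ge1)^{1/2}=o(1)$. As $|N_{ij}-Z_j|\le|B|+R$,
$$\|N_{ij}-Z_j\|_4=O(\omega^2). \tag{6}$$

*Quadratic variation.* Let $ij,ij'\in\mathcal E$. Only immigrants contribute to $b_t^{ij}$ and $b_t^{ij'}$. An immigrant carries at most one site outside $B$, and in $D_k$ that site occurs in only one deme. Each site of $B$ is counted at most once in each $N_{ij}$. Hence
$$\Big|\sum_tb_t^{ij}b_t^{ij'}-N_{ij}\mathbf 1\{j=j'\}\Big|\le2|B|+|B|^2 .$$

Because $p_t\le C(1+\Sigma_k)/t$, all sums of the form $\sum_tb^e_tp^{e'}_t$ and $\sum_tp^e_tp^{e'}_t$ are negligible. If $e$ and $e'$ start in different demes, then $b_t^e$ and $b_t^{e'}$ are independent given $\mathcal F_t$, so $\mathbb E\sum_tb_t^eb_t^{e'}$ is negligible as well. Thus
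$$\mathbb E\Big|\sum_t(b_t^e-p_t^e)(b_t^{e'}-p_t^{e'})-N_e\mathbf 1\{e=e'\}\Big|=O(\omega^4).$$
With (6) and Lemma 6(b), this gives the second moments in (b). The same bounds show that the quadratic variation of $W_e$ is $O(\lambda)$ in $L^2$, so $\|W_e\|_4=O(\sqrt\lambda)$.

The quadratic covariation matrix, divided by $\lambda$, converges in probability to $\operatorname{diag}(\theta_j)$. The largest increment is at most $1+|B|+\max_tp_t$, which is $o(\sqrt\lambda)$ in $L^2$. These are the hypotheses of the martingale central limit theorem with constant limiting variance (Hall and Heyde, 1980, Theorem 3.2). Applying it to linear combinations completes (b).

*Exposures.* If $h\ne j$, a site of $F_k^{ij}$ carried by an immigrant from $h$ occurs in two demes of $D_k$, so it lies in $B$. Hence $\|V_{ij,h}\|_4=O(\omega^2)$. Part (c) now follows from (6) and the identity
$$V_{ij,j}=N_{ij}-W_{ij}-\sum_{h\ne j}V_{ij,h}.$$

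*The case $j=i$.* Each mutant contributes one to $N_{ii}$. The number of mutants is a sum of independent Bernoulli variables with total mean $\theta_i\ell+O(\lambda^2)$. Immigrants contribute at most $\Sigma_k$ altogether. This gives (d). It also shows that $\sum_t(b_t^{ii})^2$ is $O(\ell)$ in $L^2$, so $\|W_{ii}\|_4=O(\sqrt\ell)$. ∎

*Proof of Theorem 8.* Write the untruncated solution as $\hat c_i=c_i(1+\delta_{ii})$ and $\hat m_{ij}=m_{ij}(1+\delta_{ij})$. Let bars denote averages over loci. For $ij\in\mathcal E$ or $j=i$, the estimating equation divided by $c_i$ reads
$$\bar U_{ij}+\bar N_{ij}\delta_{ii}-\sum_hM_{ih}\bar T_{ij,h}\delta_{ih}+\langle\bar{\boldsymbol\kappa}_{ij},\boldsymbol\delta\rangle=0 .$$
Here $U_{ij}$ is evaluated at the true rates, and the negligible vector $\boldsymbol\kappa_{ij}$ comes from the last term of (5).

Put $v_{ii}=\ell$, and $v_{ij}=\lambda$ for $ij\in\mathcal E$. Define $z_{ij}=\sqrt{Lv_{ij}}\,\delta_{ij}$ and $y_{ij}=\sqrt{L/v_{ij}}\,\bar U_{ij}$. The system becomes
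$$\bar{\mathbf A}\mathbf z=-\mathbf y,$$
where $\bar{\mathbf A}$ is an average of $L$ independent copies of a matrix $\mathbf A$. Let $\mathbf A_0$ be diagonal, with entry $\theta_i$ in position $ii$ and $-\theta_j$ in position $ij$. By Proposition 9(c) and (d), each entry of $\mathbf A-\mathbf A_0$ is $O(\lambda^{-1/2})$ in $L^4$. Thus $\mathbb E\bar{\mathbf A}-\mathbf A_0\to0$, and $\bar{\mathbf A}-\mathbb E\bar{\mathbf A}$ is $O((L\lambda)^{-1/2})$ in $L^4$. For every fixed $\epsilon>0$,
$$\mathbb P\big(\|\bar{\mathbf A}-\mathbf A_0\|_{\rm op}>\epsilon\big)=O\big((L\lambda)^{-2}\big). \tag{7}$$

In the island model, $\mathbb E\mathbf y=0$ by Proposition 7. In the IwM model, $\mathbb E\mathbf y\to0$ by Proposition 9(a) and the bound on $L$. In both cases $\mathbf y$ is bounded in $L^4$.

The coordinates $y_{ij}$, $ij\in\mathcal E$, are asymptotically independent and normal with variances $\theta_j$. This follows from Proposition 9(b), directly when $L$ is bounded and by Lyapunov's theorem when $L\to\infty$. Subsequences cover the general case. By (7), $\mathbf z=-\mathbf A_0^{-1}\mathbf y+o_P(1)$. This proves the limit law and the claim about $\hat c_i$.

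Finally, fix a small $\epsilon$. Outside the event in (7), the scaled logarithmic error of the truncated estimator is at most $C|\mathbf y|$, so its square is uniformly integrable. On that event, its square is $O(L\lambda)$ and contributes $O(1/(L\lambda))$ to the expectation. Hence the second moments converge. ∎

## 6 Lower bounds

We now show that the statistics of Section 5 exhaust the information about migration, to first order.

**Theorem 10.** *In both the island and the IwM model, for every $r\ge0$,*
$$\mathbf I_n=\log\log n\cdot\operatorname{diag}(\theta_j)_{ij\in\mathcal E}+O\big((\log\log\log n)^6\big).$$
*Moreover, the exact score satisfies $\|S_e-U_e\|_2=O(\omega^3)$ for each $e\in\mathcal E$.*

*Proof.* Fix $e=ij$. Write $I_n=\mathbb ES_e^2$, and let $I^Q$ be the information about $\log m_e$ under $Q$.

*Step 1: information in the urn.* By the chain rule, $I^Q$ equals $I_k$ plus the expected information in the continuation given $D_k$. Only the Pólya sequence of deme $i$ depends on $m_e$. Its base is $\beta=\nu_i(\hat{\mathbf X})+k\hat X_i$, and $\partial_e\beta=\gamma:=M_{ij}\hat X_j\le\beta$.

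An atom $a$ is drawn at least once with probability at most $\min\{1,\beta(a)\ell\}$. Separate the term $v=0$ in Lemma 4 from the others. The conditional information is then at most
$$\sum_a\frac{\gamma(a)^2}{\beta(a)^2}\min\{1,\beta(a)\ell\}+2\sum_a\gamma(a)^2\ \le\ \sum_a\min\{1,\gamma(a)\ell\}+2M_{ij}^2 .$$
By Lemma 6(c),
$$I^Q\le I_k+\theta_j\lambda+O(\omega^6). \tag{8}$$

*Step 2: transfer to the exact likelihood.* Closeness in total variation does not by itself control Fisher information, so we also use second derivatives. Fix the statistic $f=S_e\mathbf 1\{|S_e|\le\ell^3\}$, with the score evaluated at the parameter of interest. Consider $g=\mathbb E_{P_n}f-\mathbb E_Qf$ as a function of $\log m_e$. It is negligible by Theorem 5.

Lemma 2 bounds the second derivative of $\mathbb E_{P_n}f$ by $C\ell^5$. The same bound holds under $Q$. To see this, record the ancestral graph of $D_k$ and the kind of each urn step. The urn multiplies the likelihood of the graph by a factor proportional to $m_e^{G}\prod_{t=k}^{n-1}(t+\alpha_i)^{-1}$, where $G$ counts immigrants to $i$ from $j$. The first two logarithmic derivatives of this factor are $O(\ell)$ in every $L^p$.

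By (1), $g'$ is negligible. Using Lemma 2, the Cauchy–Schwarz inequality and (2),
$$\begin{aligned}\mathbb E_{P_n}f^2=\mathbb E_{P_n}[fS_e]&=\partial_e\mathbb E_Qf+o(1)\\&\le\sqrt{I^Q\,\mathbb E_Qf^2}+o(1)\le\tfrac12I^Q+\tfrac12\mathbb E_{P_n}f^2+o(1).\end{aligned}$$
Also, $I_n-\mathbb E_{P_n}f^2\le\ell^{-6}\mathbb ES_e^4=o(1)$. Hence $I_n\le I^Q+o(1)$, and (8) gives
$$I_n\le I_k+\theta_j\lambda+O(\omega^6). \tag{9}$$

*Step 3: iteration.* Lemma 2 gives $I_k=O(\lambda^2)$, so (9) shows that $I_n=O((\log\log n)^2)$. Applying this improved bound at sample size $k$ gives $I_k=O(\omega^2)$. Substituting in (9) again,
$$\mathbb ES_e^2\le\theta_j\lambda+O(\omega^6). \tag{10}$$

*Step 4: identification of the score.* Let $\phi=\mathbb EU_{e'}$, where the same rates are used in the law and in (5). By Proposition 9(a), $\phi$ is negligible. The function $U_{e'}$ is affine in $\mathbf m$, with coefficients bounded by polynomials in $\ell$ and $\Sigma_n$. Lemma 2 therefore gives $\partial_e^2\phi=O(\ell^C)$. By (1),
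$$\partial_e\phi=\mathbb E[S_eU_{e'}]+\mathbb E\,\partial_eU_{e'}$$
is negligible. For $e'=i'j'$, we have $\partial_eU_{e'}=-\mathbf 1\{i=i'\}M_{ij}T_{ij',j}$ up to a negligible term. Proposition 9(c) yields
$$\mathbb E[S_eU_{e'}]=\theta_j\lambda\mathbf 1\{e=e'\}+O(\omega^2). \tag{11}$$

Combining (10), (11) and Proposition 9(b) gives $\mathbb E(S_e-U_e)^2=O(\omega^6)$. The formula for $\mathbf I_n$ follows by taking expectations in
$$S_eS_{e'}=S_eU_{e'}+U_eS_{e'}-U_eU_{e'}+(S_e-U_e)(S_{e'}-U_{e'}).\qquad∎$$

### 6.1 Minimax risk and Bayes error rate

**Corollary 11.** *Let $\Theta$ be a compact set of parameters containing a nondegenerate segment along which only $m_{ij}$ varies. Under the conditions on $L$ in Theorem 8,*
$$\lim_{n\to\infty}\ \inf_{\tilde m}\ \sup_\Theta\ L\,\theta_j\log\log n\cdot\mathbb E(\log\tilde m-\log m_{ij})^2=1,$$
*where the infimum is over all estimators based on the sequences at the $L$ loci. The lower bound holds in both models for every sequence $L_n$, even if all other parameters are known.*

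*Proof.* Theorem 8 gives the upper bound. For the lower bound, put a fixed smooth prior on $\log m_{ij}$ along the segment, vanishing at the endpoints and with finite information $I_0$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk is at least $(L\sup I_n+I_0)^{-1}$. Since $\theta_j$ is constant along the segment, Theorem 10 completes the proof. ∎

Theorem 10 also gives a testing bound of the kind studied by Kim et al. (2015) and Legried and Terhorst (2022). Consider two equally likely hypotheses that differ only in replacing $m_{ij}$ by $(1+\delta)m_{ij}$, where $0<\delta\le1$. Write the Bayes error rate as $(1-\Upsilon)/2$.

The squared Hellinger distance $d_H^2=\frac12\int(\sqrt{p_1}-\sqrt{p_2})^2$ for one locus is at most $\delta^2\sup I_n/8$. This follows by integrating $\partial_e\sqrt p=S_e\sqrt p/2$. Since $\Upsilon^2\le2Ld_H^2$,

$$\Upsilon^2\le(1+o(1))\,\frac{L\,\delta^2\,\theta_j\log\log n}{4},$$

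uniformly in $L$ and $\delta$. For a population size and directly observed trees, Kim et al. obtain the same expression with $n-1$ in place of $\theta_j\log\log n$.

### 6.2 The joint frequency spectrum

The joint site frequency spectrum counts, for each $(a_1,\dots,a_d)$, the sites carried by exactly $a_i$ genes in each deme $i$. It discards all linkage between sites.

**Corollary 12.** *The Fisher information about $(\log m_e)_{e\in\mathcal E}$ in the joint spectrum of one locus is $\mathbf I_n+O(\omega^6)$. Moreover, Theorem 8 holds for an estimator that depends only on the joint spectrum summed over loci.*

*Proof.* Average every coefficient in (4) and (5) over all orderings of the genes within demes, and call the result $U^*$. Each coefficient is a constant plus a sum over sites of a function of the set of genes carrying the site. So $U^*$ is an affine function of the joint spectrum.

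The score $S_e$ is invariant under reordering. Hence, by exchangeability and Theorem 10,
$$\|S_e-U_e^*\|_2\le\|S_e-U_e\|_2=O(\omega^3).$$
The score of the spectrum is the conditional expectation of $S_e$ given the spectrum, which is at least as close to $S_e$ as $U^*_e$ is. This proves the first claim.

Averaging preserves means and does not increase $L^4$ distances from constants. So Proposition 7 and parts (a), (c) and (d) of Proposition 9 remain true. Since $\|U_e^*-U_e\|_2=o(\sqrt\lambda)$, the normal limit and the limiting covariance in part (b) also remain true. The proof of Theorem 8 uses nothing more. ∎

## 7 Discussion

For a locus of fixed length, the effective sample size for a migration rate is $\theta_j\log\log n$. In the limit, doubling the number of loci halves the optimal variance, whereas squaring the number of individuals adds only about $\theta_j\log2$ to the leading term of the information. The constant belongs to the source deme, so gene flow out of a large population is easier to measure, in relative terms, than gene flow out of a small one. Corollary 12 shows that full likelihood methods have no first-order advantage over the frequency spectrum in this limit. It does not show that the usual composite likelihood for the spectrum is efficient.

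The results have several limitations. They are asymptotic in $n$, and the error terms are not small at realistic sample sizes. The values of $k$ and $q$ were chosen to simplify the proofs, although Proposition 7 holds for any $1\le q<k\le n-2$. We assume that every deme is sampled and that ancestral alleles are known. In the IwM model, we have proved that the lower bound is attained only when $L$ is at most a power of $\log n$.

Finally, we hold the length of a locus fixed. If $\theta$ grows quickly enough with $n$, mutations should resolve individual migration events, and the information should be larger. Describing the transition between these regimes remains open.

## 8 Appendix

*Proof of Lemma 1.* Let $A(s)$ be the number of lineages in the graph at time $s$. When $A=a$, some deme holds at least $a/d$ of them. Hence there are constants $a_0$ and $\kappa>0$ such that, for $a>a_0$, the coalescence rate exceeds the recombination rate $ra$ by at least $\kappa a^2$. It follows that $A(s)\exp(\kappa\int_0^sA)$ is a supermartingale until $A\le a_0$. The length $\Lambda$ accumulated by then satisfies $\mathbb Ee^{\kappa\Lambda}\le N$, so $\|\Lambda\|_p\le C_p\log N$.

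Divide the remaining history into trials. A trial runs for one unit of time or until a recombination, whichever comes first, and then continues if necessary until $A\le a_0$. By the supermartingale bound, the length accumulated in a trial has a uniformly bounded conditional exponential moment.

Each trial reaches a single lineage with conditional probability bounded away from zero. Indeed, $\mathcal E$ is strongly connected, and at least half of any unit interval lies on one side of $\tau$. The number of trials thus has a geometric tail, and their total length is $O(1)$ in $L^p$.

The migration, mutation and recombination events form a counting process whose compensator is at most $C$ times the length. Their number therefore obeys the same moment bounds. Each segregating site requires a mutation. Each distinct haplotype beyond the first requires a mutation or a recombination. ∎

*Proof of Theorem 5.* In this proof $k$ is arbitrary. Put
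$$\varepsilon=k^{-1/6},\qquad J=\lceil k^{1/2}\rceil,\qquad w=\sqrt{\varepsilon\log k}=O(k^{-1/13}).$$
By enlarging $C$, we may assume that $k$ is large and $\varepsilon<\tau/2$. We show that each error below is $O(w\log n)$.

*Step 1: frequencies change little in a short time.* If $X$ and $X'$ are probability measures and $X$ is supported on $H$ points, then
$$d_{TV}(X,X')\le\Big(H\sum_a(X(a)-X'(a))^2\Big)^{1/2}. \tag{12}$$

Let $X$ be the empirical haplotype distribution of $J$ lineages started in deme $j$ at a time $s\le\varepsilon$. Let $X'$ be that of $J$ other lineages started in deme $j$ at time $\varepsilon$. With probability $1-O(\varepsilon)$, any given two of these $2J$ lineages reach time $\varepsilon$ without migrating, mutating, recombining or coalescing with each other. So the probability that they have the same haplotype is within $O(\varepsilon)$ of a number that does not depend on the pair.

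Expanding the square gives $\mathbb E\sum_a(X(a)-X'(a))^2\le2/J+O(\varepsilon)$. By (12), Lemma 1 and the Cauchy–Schwarz inequality,
$$\mathbb E\,d_{TV}(X,X')=O(w). \tag{13}$$

*Step 2: freezing the recent past.* Define a law $R_n$ as follows. Take a *reference sample* of $J$ genes from each deme at time $\varepsilon$, with empirical distributions $\mathbf X$. Independently in each deme $i$, run a coalescent from $n$ genes on $[0,\varepsilon]$. Pairs merge at rate $c_i$, and each lineage is killed at rate $c_i\alpha_i/2$. Give the killed lineages independent haplotypes from $\nu_i(\mathbf X)/\alpha_i$, and give the $K_i$ survivors independent haplotypes from $X_i$. Each gene inherits the haplotype of its lineage.

The second moment $y(s)$ of the number of lineages in such a coalescent satisfies $y'\le C-y^{3/2}/C$, by Jensen's inequality. Hence
$$\mathbb EK_i^2=O(\varepsilon^{-2}), \tag{14}$$
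uniformly in $n$, including $n=\infty$.

We now couple $R_n$ with $P_n$. In the true graph, follow each sampled gene back to its first migration, mutation or recombination, or to time $\varepsilon$ if that comes first. These *primary* lineages form exactly the killed coalescents just described. Each killing produces one *parent* lineage, or two for a recombination. The sample is determined by the primary history, including the kinds and positions of its events, and by the haplotypes of the parents and survivors. By Lemma 1, the expected number of parents is $O(\log n)$.

Enlarge the graph in three ways.

1. In place of each parent, start $J$ *candidate* lineages at the same time and in the same deme. One of them, chosen uniformly, serves as the parent.
2. At time $\varepsilon$, add $J-K_i$ lineages to the survivors in deme $i$. These $J$ lineages form the reference sample. If $K_i>J$, use $J$ new lineages and declare the coupling failed.
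3. At time $\varepsilon$, start a further $J$ lineages in each deme $j$, with empirical distribution $X'_j$.

All added lineages follow the usual rules, and a lineage that merges with a primary lineage becomes primary. The original sample still has law $P_n$. By the Markov property, the reference sample is independent of the primary history.

Given the enlarged graph, choose the parents in order from the oldest to the most recent. When a parent in deme $j$ is to be chosen, the haplotypes of its candidates are already determined. Let $X^\circ$ be their empirical distribution. Choose a uniform candidate and a uniform reference gene of deme $j$, coupled so that their haplotypes differ with probability $d_{TV}(X^\circ,X_j)$. Each index is uniform given the graph and all earlier choices. So the candidate indices are independent, uniform and independent of the graph, and the same is true of the reference indices.

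We have $d_{TV}(X^\circ,X_j)\le d_{TV}(X^\circ,X'_j)+d_{TV}(X'_j,X_j)$. Apply (13) to the first term, conditionally on the history up to the killing time. Apply it to the second term, conditionally on the history up to time $\varepsilon$. Summing over parents, the probability that any parent differs from its reference gene is $O(w\log n)$.

By exchangeability, the survivors of deme $i$ are a sample without replacement from its reference sample. They can be coupled with a sample with replacement, except with probability at most $\mathbb EK_i^2/J=O(\varepsilon)$. This bound also covers the event $K_i>J$. Replacing all parents and survivors by these independent reference draws produces the law $R_n$. Therefore
$$d_{TV}(P_n,R_n)=O(w\log n). \tag{15}$$

*Step 3: the frozen model is a mixture of urns.* We use Theorem 1.1 of Ethier and Griffiths (1993), expressed in terms of samples through the coalescent duality. It states the following.

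> Let $\nu$ have mass $\alpha>0$, and let $X$ be a probability measure. Run a coalescent from $n$ genes for time $s$, with pair rate $1$ and killing rate $\alpha/2$. Type the killed lineages independently from $\nu/\alpha$ and the survivors independently from $X$. Then the $n$ types are distributed as a Pólya sequence with random base $\nu+\sum_{v\le K}\delta_{\xi_v}$. Here $K$ is the number of survivors when $n=\infty$, and the $\xi_v$ are independent draws from $X$, independent of $K$.

Under $R_n$, the demes are therefore conditionally independent Pólya sequences with bases
$$\beta_i=\nu_i(\mathbf X)+\gamma_i,\qquad\gamma_i=\sum_{v\le K_i}\delta_{\xi_{i,v}},$$
where $K_i$ now refers to $n=\infty$. Let $\hat X_i$ be the empirical distribution of the first $k$ genes of deme $i$. Given these genes and $\beta_i$, the remaining genes form a Pólya sequence with base $\nu_i(\mathbf X)+\gamma_i+k\hat X_i$. We change this base to $\nu_i(\hat{\mathbf X})+k\hat X_i$ in two stages.

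*Step 4: removing $\gamma_i$.* Each $\xi_{i,v}$ has mass at least one under $\beta_i$. So its count among the first $k$ genes stochastically dominates a beta-binomial variable with parameters $(k;1,|\beta_i|)$. Every point probability of that variable is at most $|\beta_i|/k$. By (14), the probability that some $\xi_{i,v}$ occurs fewer than $J$ times is at most
$$\mathbb E[K_i(K_i+\alpha_i)]\,J/k=O(\varepsilon).$$

Outside this event, consider the bases $\nu_i(\mathbf X)+k\hat X_i+s\gamma_i$ for $0\le s\le1$. By Lemma 4, the information about $s$ is at most $2K_i^2/J$, however long the sequence is. The total variation distance between $s=0$ and $s=1$ is at most half the integral of the square root of the information. Its expectation is thus $O(\mathbb EK_i/\sqrt J)=O(\sqrt\varepsilon)$.

*Step 5: replacing $\mathbf X$ by $\hat{\mathbf X}$.* In the description of $R_n$ in Step 2, any two genes of deme $i$ descend from distinct survivors with probability $1-O(\varepsilon)$. They are then independent draws from $X_i$. Hence
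$$\mathbb E\sum_a(\hat X_i(a)-X_i(a))^2=O(1/k+\varepsilon),$$
and (12) gives $\mathbb E\,d_{TV}(X_i,\hat X_i)=O(w)$.

The measures $\nu_i(\mathbf X)$ and $\nu_i(\hat{\mathbf X})$ have equal mass, and they differ in variation by at most $C\sum_jd_{TV}(X_j,\hat X_j)$. Couple the two Pólya sequences one step at a time. If they agree through gene $t$, they disagree at gene $t+1$ with probability at most $Ct^{-1}\sum_jd_{TV}(X_j,\hat X_j)$. Summing over $t<n$ gives an expected error of $O(w\log n)$.

By Steps 4 and 5, $R_n$ is within $O(w\log n)$ of the law obtained by drawing its first $k$ genes per deme and continuing as in Definition 3. By (15), the law of those first $k$ genes is within $O(w\log n)$ of $P_k$. Hence $d_{TV}(R_n,Q_{k,n})=O(w\log n)$, and a second use of (15) completes the proof. ∎
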